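# Softmax Attention Learns to Count by Becoming Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the theory of attention training deletes the softmax. We keep it, and study gradient flow on one head over a finite alphabet, with logits and values trained together. For each query the head is a ratio of two linear networks acting on the histogram of the input. Suppose the training strings are sufficiently varied and each contains every symbol. For one query and generic labels, we prove that from **every** initialization the limiting loss is at most $\kappa$ times the infimum. The factor $\kappa$ is explicit and tends to 1 on long random strings. For realizable labels and generic example weights, the loss tends to zero even if the minimum lies at infinity.

As a consequence, self-attention with per-query values learns every histogram task from every initialization. It does so by growing an attention sink that turns it into linear attention. At time $t$ the loss is $\Theta(t^{-1/2})$, and the layer counts correctly up to length $\Theta(t^{1/8})$. When all queries share their values, every successful run obeys the same laws, and we exhibit open sets of both successful and unsuccessful initializations.

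## 1 Introduction

An attention layer (Vaswani et al., 2017) must learn both where to look and what to read. The softmax couples these two problems. A token that receives little attention also receives little gradient, and the best parameters may lie at infinity.

Existing convergence theorems therefore restrict the training process. They use overparameterization or conditions on the initialization (Wu et al., 2023; Song et al., 2024; Zhang et al., 2026), a preconditioned algorithm (Goel et al., 2026), or infinitely many heads together with an assumption that the flow converges (Petit et al., 2026). Another approach is to remove the softmax. Anonymous (n.d.), our starting point, does so for histogram tasks, in which each position must count the input symbols related to its own. That paper turns the layer into a two-layer linear network acting on symbol counts. It proves exponential convergence under an empirically supported comparison assumption.

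This leaves two questions. Does gradient flow teach a layer with softmax to count? If so, does the trained layer resemble the linear model? We answer both with three theorems.

1. **Global convergence (Theorem 1).** On regular training sets, a softmax head with one query reaches the optimal loss up to a factor $\kappa$ from every initialization. The labels need not come from any model. It follows that self-attention with per-query values learns all histogram tasks.
2. **Emergence of linear attention (Theorem 2).** A layer that learns a histogram task on strings of varied lengths moves almost all of its attention to a start token whose value vanishes. It converges to a linear attention layer, and we determine the order of convergence. Counting correctly up to length $N$ takes training time $\Theta(N^8)$.
3. **Shared values (Theorem 3).** If all queries share one value vector, training succeeds from arbitrary logits and large positive values. It can also fail on an open set, so Theorem 1 does not extend to this architecture.

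To our knowledge, Theorem 1 is the first guarantee for jointly trained softmax attention that allows arbitrary initialization and non-realizable labels without overparameterization or regularization.

The proof compactifies the parameter space, which creates boundary points where the gradient vanishes although the loss is not optimal. We then change the clock so that each symbol follows a planar system. At a bad boundary point, a positive quantity in one of these systems would have to become negative.

## 2 Preliminaries

### 2.1 Notations

We write $[d]=\{1,\dots,d\}$, and $\Delta$ for the probability simplex in $\mathbb R^I$. The relation $x\lesssim y$ means $x\le Cy$ for a positive constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Unless stated otherwise, constants may depend on the training set and the initialization, but not on time.

Gradient flow on a smooth loss $\ell\ge0$ is $\dot\theta=-\nabla\ell(\theta)$. It satisfies

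$$\int_0^t\|\nabla\ell\|^2\le\ell(0),\qquad \|\theta(t)-\theta(0)\|\le\sqrt{t\,\ell(0)},\tag{1}$$

so it exists for all $t\geq 0$.

### 2.2 Transformers

An input is a string over $[d]$, preceded by one start symbol $0$. Let $I=\{0,\dots,d\}$ and let $X$ be the one-hot matrix of the input. We study the layer

$$Y=\operatorname{softmax}(XQX^T)\,XV,$$

with $Q$ and $V$ both trained. There are two readouts.

- **Shared values.** $V$ is a single column $v$. This is the model of Anonymous (n.d.) with the softmax and a start symbol added.
- **Per-query values.** $V$ has $d$ columns, and a position holding symbol $a$ reads column $a$.

Let $v_{ab}$ be the value of symbol $b$ as read by query $a$. In the shared case, $v_{ab}=v_b$. If the input has histogram $c\in\mathbb R^I$, with $c_0=1$, then every position holding $a$ outputs

$$f_a(c)=\frac{\sum_{b\in I}e^{Q_{ab}}v_{ab}c_b}{\sum_{b\in I}e^{Q_{ab}}c_b}.\tag{2}$$

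Given $n$ training strings with histograms $c_s$, weights $\omega_s>0$ and labels $y_{sa}$, the squared loss over the non-start positions is

$$\ell=\frac12\sum_{s=1}^n\omega_s\sum_{a\in[d]}c_{sa}\bigl(f_a(c_s)-y_{sa}\bigr)^2 .$$

Adding a constant to a row of $Q$ leaves $\ell$ unchanged. Hence **each row sum of $Q$ is conserved** by the flow.

## 3 From softmax attention to ratios of linear networks

### 3.1 Histogram tasks and training sets

A histogram task is specified by a matrix $M\in\mathbb R^{d\times d}$ and has labels $y_a=\sum_{b\in[d]}M_{ab}c_b$. The equality, less-than and threshold tasks of Anonymous (n.d.) have $M_{ab}=\mathbb 1_{a=b}$, $\mathbb 1_{b\le a}$ and $\mathbb 1_{|a-b|\le D}$ respectively.

**Throughout, every training string contains every symbol.** Test strings are unrestricted. We call the training set *$j$-rich* if no nonzero homogeneous polynomial of degree $j$ vanishes at all the $c_s$. A 4-rich set is 2-rich, and a 2-rich set spans $\mathbb R^I$. Define

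$$\kappa=\max_{s,s',b,b'}\frac{c_{sb}\,c_{s'b'}}{c_{s'b}\,c_{sb'}} .$$

These conditions hold for long random strings. Draw uniform strings with Poisson length of mean $d\lambda$, so that the counts are independent Poisson$(\lambda)$ variables. For $\lambda\ge11$, the Schwartz–Zippel argument shows that a nonzero polynomial of degree at most four in the counts vanishes with probability at most $4\max_j\Pr(c_1=j)\le1/2$. Each new string therefore shrinks a nonzero space of vanishing quartics with probability at least $1/2$.

Now let $n\ge C(d^4+\log(1/\delta))$ and $\lambda\ge C\log(nd/\delta)$, for a large absolute constant $C$. By Chernoff bounds, with probability at least $1-\delta$ the set is 4-rich, all counts are positive, and $\kappa=1+O\bigl(\sqrt{\log(nd/\delta)/\lambda}\bigr)$.

### 3.2 Softmax constructions for histograms

Put $A_{ab}=e^{Q_{ab}-Q_{a0}}$ and $W_{ab}=A_{ab}v_{ab}$. Then (2) becomes

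$$f_a(c)=\frac{v_{a0}+\sum_{b\in[d]}W_{ab}c_b}{1+\sum_{b\in[d]}A_{ab}c_b}.\tag{3}$$

If $A\to0$, $v_{a0}\to0$ and $W\to M$, the outputs converge to the labels. For $M\ge0$, one can take $v_0=0$, $v_b=R$ and $A_{ab}=M_{ab}/R+R^{-2}$, with $R\to\infty$.

In this limit the start symbol absorbs the normalization, and what remains is linear attention. With shared values, $W=A\operatorname{Diag}(v)$ is the diagonal-then-fully-connected network of Anonymous (n.d.). The question is whether training finds this limit.

### 3.3 Reduction to ratio networks

A *ratio network* on a finite set $I$ has parameters $q,v\in\mathbb R^I$. Its output and loss are

$$f(c)=\frac{\sum_be^{q_b}v_bc_b}{\sum_be^{q_b}c_b},\qquad \ell=\frac12\sum_sw_s\bigl(f(c_s)-y_s\bigr)^2,$$

where $c_s\in(0,\infty)^I$ and $w_s>0$. This is an ordinary softmax head read at one fixed query, such as a classification token. With per-query values, self-attention splits exactly into $d$ independent ratio networks, and network $a$ has weights $w_s=\omega_sc_{sa}$.

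Set

$$S=\sum_be^{q_b},\qquad k_b=e^{q_b}/S,\qquad u_b=k_bv_b,\qquad z=(k,u)\in\mathcal Z:=\Delta\times\mathbb R^I.$$

For every $z\in\mathcal Z$, including boundary points, define

$$Z_s=\langle k,c_s\rangle,\qquad f_s=\frac{\langle u,c_s\rangle}{Z_s},\qquad r_s=f_s-y_s,\qquad L(z)=\frac12\sum_sw_sr_s^2,$$

$$g=\sum_s\frac{w_sr_s}{Z_s}\,c_s,\qquad h=\sum_s\frac{w_sr_sf_s}{Z_s}\,c_s .$$

Then $\ell=L(z)$, and $\inf\ell=\inf L$ by density. We call the labels *realizable* if $L(z^*)=0$ for some $z^*\in\mathcal Z$. Every softmax teacher gives realizable labels. So does row $a$ of a histogram task, through the boundary point

$$k^*=(1,0,\dots,0),\qquad u^*=(0,M_{a1},\dots,M_{ad}).\tag{4}$$

**Lemma 3.1.** *Suppose the $c_s$ span $\mathbb R^I$. Then $L$ has compact sublevel sets. Each partial derivative of $z$ and of $\ell$ with respect to $(q,v)$, of any order, is bounded on sublevel sets of $\ell$. The gradient flow is*

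$$\dot v_b=-k_bg_b,\qquad \dot q_b=k_bh_b-u_bg_b.\tag{5}$$

*Proof.* The $Z_s$ lie between positive constants. A bound on $L$ therefore bounds every $\langle u,c_s\rangle$, and hence bounds $u$. The nonzero first derivatives of $z$ are

$$\partial_{q_j}k_b=k_b(\mathbb 1_{b=j}-k_j),\qquad \partial_{q_j}u_b=u_b(\mathbb 1_{b=j}-k_j),\qquad \partial_{v_b}u_b=k_b.$$

These are polynomials in $z$, so all the derivatives in question are smooth functions on $\mathcal Z$. Finally, (5) follows from $\partial_{v_b}f_s=k_bc_{sb}/Z_s$ and $\partial_{q_b}f_s=k_bc_{sb}(v_b-f_s)/Z_s$. ∎

**Lemma 3.2.** *If $g(z)=0$ and $h(z)\le0$ coordinatewise, then $L(z)\le\kappa\inf L$.*

*Proof.* Fix any $z^*\in\mathcal Z$, mark its quantities by stars, and put $\lambda_s=Z_s^*/Z_s$. Then

$$0\ge\langle k^*,h\rangle-\langle u^*,g\rangle=\sum_sw_s\lambda_s\,r_s(r_s-r_s^*)\ge\frac12\sum_sw_s\lambda_s\bigl(r_s^2-r_s^{*2}\bigr).$$

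Moreover,

$$\frac{\lambda_s}{\lambda_{s'}}=\frac{\sum_{b,b'}k_b^*k_{b'}c_{sb}c_{s'b'}}{\sum_{b,b'}k_b^*k_{b'}c_{s'b}c_{sb'}}\le\kappa .$$

Thus $L(z)\le\kappa L(z^*)$. ∎

Call $z\in\mathcal Z$ *stationary* if the right-hand sides of (5) vanish at $z$. Equivalently,

$$g_b=0\ \text{ whenever }(k_b,u_b)\ne(0,0),\qquad h_b=0\ \text{ whenever }k_b>0.\tag{6}$$

On the boundary, this is weaker than the hypothesis of Lemma 3.2.

Call the training set *regular* if it has finitely many stationary points with $L>0$, and at each of them $g_b\ne0$ whenever $k_b=u_b=0$. The next lemma, proved in Appendix A.1, shows that regularity is generic.

**Lemma 3.3.**

(a) *If the histograms are 2-rich, then for any weights the training set is regular for almost every label vector.*

(b) *If the histograms are 4-rich and the labels are realizable, then the training set is regular for almost every weight vector.*

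In case (a), arbitrarily small Gaussian label noise gives regularity almost surely. In case (b), it suffices to multiply the weights by independent uniform factors from $[1,1+\varepsilon]$.

## 4 Convergence analysis of ratio networks

The proof has two parts. We first show that $z(t)$ converges, although the parameters may not. We then use the dynamics to strengthen (6) to the hypothesis of Lemma 3.2.

**Theorem 1.** *Consider a ratio network with a regular training set whose histograms span $\mathbb R^I$. From every initialization, gradient flow satisfies*

$$\lim_{t\to\infty}\ell(t)\le\kappa\,\inf_{q,v}\ell(q,v).$$

*In particular, $\ell(t)\to0$ if the labels are realizable.*

*Proof.* We may assume that $\lim\ell(t)>0$.

**Step 1: $z(t)$ converges.** By Lemma 3.1, $z(t)$ stays in a compact set and $\|\nabla\ell\|^2$ is Lipschitz in time. It is integrable by (1), so it tends to zero. Every accumulation point of $z(t)$ is therefore stationary and has positive loss. The set of accumulation points is connected, and it is finite by regularity. Hence $z(t)\to\bar z=(\bar k,\bar u)$. Write $\bar g,\bar h$ for the limits of $g,h$.

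**Step 2: a new clock.** Let

$$\tau(t)=\int_0^t\frac{dt'}{S(t')},\qquad \rho_b=e^{-q_b}=\frac1{Sk_b}.$$

Then (5) becomes

$$\frac{dv_b}{d\tau}=-\frac{g_b}{\rho_b},\qquad \frac{d\rho_b}{d\tau}=v_bg_b-h_b.\tag{7}$$

Suppose $\bar g_b\ne0$, with sign $\sigma$. Eventually $\sigma v_b$ is decreasing, so $v_bg_b=|g_b|\,\sigma v_b$ is bounded above. Since $h_b$ is bounded, we obtain

$$\bar g_b\ne0\quad\Longrightarrow\quad\rho_b\lesssim1+\tau.\tag{8}$$

**Step 3: the clock does not stop.** Suppose that $\tau$ stays bounded. If $\bar k_b=\bar u_b=0$, then regularity gives $\bar g_b\ne0$, and $\rho_b$ is bounded by (8).

For every other $b$, the quantity $k_b(1+|v_b|)=k_b+|u_b|$ is eventually bounded away from zero. By (1), for large $t$,

$$\rho_b\lesssim\frac{1+|v_b|}{S}\lesssim\frac{\sqrt t}{S}.$$

At least one index is of this second kind, because $\bar k\in\Delta$. The product $\prod_b\rho_b$ is a positive constant, because $\sum_bq_b$ is conserved. Hence $S\lesssim\sqrt t$. This makes $\int dt/S$ diverge, a contradiction. So $\tau\to\infty$.

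**Step 4: $\bar g=0$.** Suppose $\bar g_b\ne0$, with sign $\sigma$. By (7) and (8), eventually

$$-\frac{d(\sigma v_b)}{d\tau}\gtrsim\frac1{1+\tau}.$$

Thus $\sigma v_b\to-\infty$, and so $d\rho_b/d\tau\to-\infty$. This is impossible, since $\rho_b>0$ and $\tau\to\infty$.

**Step 5: $\bar h\le0$.** Consider the positive quantity $\chi_b=\rho_be^{v_b^2/2}$. In its derivative the terms containing $g_b$ cancel:

$$\frac{d\chi_b}{d\tau}=-h_b\,e^{v_b^2/2}.$$

If $\bar h_b>0$, this derivative is eventually at most $-\bar h_b/2$, which contradicts $\chi_b>0$.

Lemma 3.2 now applies to $\bar z$ and proves the theorem. ∎

**Corollary 4.1.** *Fix any histogram task and any 4-rich training set. For almost every choice of weights $\omega$, gradient flow on softmax self-attention with per-query values drives the loss to zero from every initialization.*

*Proof.* Each row is a ratio network whose labels are realized by (4). The map $\omega\mapsto(\omega_sc_{sa})_s$ is linear and invertible. Apply Lemma 3.3(b) and Theorem 1 to each of the $d$ rows. ∎

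**Remark 1.** Two observations complement Theorem 1.

1. ***Gradient descent.*** The theorem also holds for gradient descent with a constant step $\eta\le1/B$, where $B$ bounds the Hessian on $\{\ell\le\ell(0)+1\}$. The descent lemma gives the analogue of (1). The increments of $z$ tend to zero, so its accumulation set is again connected. With $\delta$ denoting a one-step increment and $\delta\tau=\eta/S$, we have
$$\delta v_b=-\frac{g_b}{\rho_b}\,\delta\tau,\qquad \delta\rho_b=(1+o(1))(v_bg_b-h_b)\,\delta\tau,\qquad \delta\log\chi_b=-\eta k_bh_b+\tfrac12\eta^2k_b^2g_b^2 .$$
The first two formulas give Steps 2–4 with sums in place of integrals. If $\bar g_b=0<\bar h_b$, the third gives $-\delta\chi_b\gtrsim\eta k_b\chi_b\ge\delta\tau$ eventually, which gives Step 5.

2. ***The factor cannot be replaced by 1.*** Take two symbols, histograms $(1,\lambda),(1,1),(\lambda,1)$, labels $2,0,3$ and unit weights. The three outputs are monotone, in a direction determined by the sign of $v_1-v_2$. The best constant, nonincreasing and nondecreasing fits have losses $7/3$, $9/4$ and $1$. For large $\lambda$ the network approximates the last two, using $q_1-q_2=\pm\frac12\log\lambda$. A trajectory started near the nonincreasing fit has loss below $7/3$, so it never reaches $v_1=v_2$. Its loss stays at least $9/4$. The gap persists when the labels are perturbed.

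## 5 Solution to the sink dynamics

We now describe what the layer becomes when it learns a histogram task. Let $\Lambda(t)$ be the largest $N$ such that, on all strings of length at most $N$, every output at time $t$ has error less than $1/2$. For integer $M$, rounding gives the exact counts up to this length.

**Theorem 2.** *Let $M$ have no zero row, let the training set be 2-rich, and use either readout. There is $\ell_0>0$, depending only on the task and the training set, such that every trajectory that reaches $\ell<\ell_0$ satisfies the following as $t\to\infty$.*

1. *The loss satisfies $\ell(t)\asymp t^{-1/2}$.*
2. *For each $a$, we have $\sum_{b\in[d]}A_{ab}\asymp t^{-1/4}$ and $|v_{a0}|\lesssim t^{-1/4}$. Thus on any fixed string the start symbol receives attention $1-\Theta(t^{-1/4})$.*
3. *We have $|W_{ab}-M_{ab}|\lesssim t^{-1/4}$ for all $a,b\in[d]$, and $|v_{ab}|\asymp t^{1/4}$ whenever $M_{ab}\ne0$.*
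4. *The counting range satisfies $\Lambda(t)\asymp t^{1/8}$.*

Under the hypotheses of Corollary 4.1, these laws hold from every initialization. By comparison, a linear layer whose weights converge exponentially counts up to length $N$ after time $O(\log N)$.

*Proof.* We treat shared values and an arbitrary nonempty set of query rows. The per-query case follows by applying the argument to one row at a time. Shift time so that $\ell(0)<\ell_0$.

**Small loss forces a sink.** Apply Lemma A.1 to each row, with the target (4). In that row $A_{ab}=k_b/k_0$, $W_{ab}=u_b/k_0$ and $v_0=u_0/k_0$. For small $\ell_0$, we get

$$|v_0|+A_{ab}+|W_{ab}-M_{ab}|\lesssim\sqrt\ell\qquad(b\in[d]).\tag{9}$$

We may therefore assume that $A_{ab}\le1$, and that $|W_{ab}|\ge|M_{ab}|/2$. Let $\mathcal B$ be the set of nonzero columns in the rows under consideration, and let $m=\max_{b\in\mathcal B}|v_b|$. For $b\in\mathcal B$ and every $a$, (9) gives

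$$|v_b|\gtrsim\ell^{-1/2},\qquad A_{ab}\lesssim1/|v_b|.\tag{10}$$

**A gradient inequality.** Let $r_{sa}$ be the residual and $Z_{sa}$ the denominator in (3), so that $Z_{sa}\asymp1$. With $w_{sa}=\omega_sc_{sa}$, put

$$g_{ab}=\sum_s\frac{w_{sa}r_{sa}c_{sb}}{Z_{sa}},\qquad h_{ab}=\sum_s\frac{w_{sa}r_{sa}f_a(c_s)c_{sb}}{Z_{sa}} .$$

Both are $O(\sqrt\ell)$. With $A_{a0}=1$, we have for every $b\in I$

$$\partial_{Q_{ab}}\ell=A_{ab}(v_bg_{ab}-h_{ab}),\qquad \partial_{v_b}\ell=\sum_aA_{ab}g_{ab}.\tag{11}$$

The definition of the labels gives

$$\ell\asymp\sum_{s,a}\frac{w_{sa}r_{sa}^2}{Z_{sa}}=\sum_ah_{a0}-\sum_{b\in\mathcal B}\sum_aM_{ab}g_{ab}.$$

By (11), the first sum equals $v_0\,\partial_{v_0}\ell-\sum_a\partial_{Q_{a0}}\ell$. For $b\in\mathcal B$, we have $g_{ab}=\partial_{Q_{ab}}\ell/W_{ab}+h_{ab}/v_b$. Writing $M=W+(M-W)$, we obtain

$$\sum_aM_{ab}g_{ab}=v_b\,\partial_{v_b}\ell+\sum_a\Bigl(\frac{M_{ab}}{W_{ab}}-1\Bigr)\partial_{Q_{ab}}\ell+\sum_a\frac{(M_{ab}-W_{ab})h_{ab}}{v_b}.$$

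The ratios $M_{ab}/W_{ab}$ are bounded. The last sum is $O(\ell^{3/2})$ by (9) and (10). Hence $\ell\lesssim m\|\nabla\ell\|+\ell^{3/2}$. No constant so far depends on the initialization, so we can fix $\ell_0$ small enough to absorb the last term. This gives

$$\frac d{dt}\frac1\ell=\frac{\|\nabla\ell\|^2}{\ell^2}\gtrsim\frac1{m^2}.\tag{12}$$

**The logits grow at most logarithmically.** The entry $Q_{a0}$ is the largest in its row, so it is at least the conserved row mean. By (11) and (1),

$$\frac d{dt}e^{-Q_{ab}}=e^{-Q_{a0}}(v_bg_{ab}-h_{ab})\lesssim\sqrt{1+t}.$$

Thus $Q_{ab}\ge-C\log(2+t)$. Conservation of the row sums then gives $|Q_{ab}|\lesssim\log(2+t)$.

**Growth of the values.** Let $\Phi(T)=\int_0^T\sqrt\ell\,dt$, for $T\ge2$. By (10) and (1), $\Phi(T)\gtrsim\sqrt T$. For $b\in\mathcal B$, set $E=v_b^2/2-\sum_aQ_{ab}$. Equations (11) and (10) give

$$\dot E=-\sum_aA_{ab}h_{ab}\lesssim\frac{\sqrt\ell}{|v_b|}.$$

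On $[0,T]$ we have $|E-v_b^2/2|\le C_1\log T$ for some constant $C_1$. Whenever $E\ge2C_1\log T$, it follows that $v_b^2\ge E$, and so $\frac d{dt}E^{3/2}\lesssim\sqrt\ell$. Integrating gives $E\lesssim\Phi(T)^{2/3}+\log T$ on $[0,T]$. The first term dominates, and therefore

$$\max_{t\le T}m(t)\lesssim\Phi(T)^{1/3}.\tag{13}$$

Insert (13) into (12) and integrate to get $\ell(T)\lesssim\Phi(T)^{2/3}/T$. Equivalently, $\Phi'\lesssim\Phi^{1/3}T^{-1/2}$, which yields $\Phi(T)\lesssim T^{3/4}$. Consequently

$$m\lesssim t^{1/4},\qquad \ell\lesssim t^{-1/2}.$$

By (10), these imply $\ell\gtrsim t^{-1/2}$ and $|v_b|\gtrsim t^{1/4}$ for $b\in\mathcal B$. If $M_{ab}\ne0$, then $A_{ab}=W_{ab}/v_b\asymp t^{-1/4}$. Together with (9), this proves claims 1–3.

**The counting range.** By (3) and (9), the error on a string of length $N$ is $O(N^2t^{-1/4})$. Hence $\Lambda(t)\gtrsim t^{1/8}$.

For the converse, choose $a,b$ with $M_{ab}\ne0$. On the string consisting of $a$ followed by $j$ copies of $b$, the output at $a$ is

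$$\varphi(j)=\frac{\alpha+W_{ab}j}{\beta+A_{ab}j},\qquad \alpha=v_0+W_{aa},\quad\beta=1+A_{aa}.$$

Its second derivative is

$$\varphi''(j)=-\frac{2A_{ab}(W_{ab}\beta-A_{ab}\alpha)}{(\beta+A_{ab}j)^3}.$$

Let $N=\lceil Kt^{1/8}\rceil$, with $K$ fixed. For large $t$, $\varphi''$ has constant sign on $[0,2N]$ and $|\varphi''|\ge|M_{ab}|A_{ab}$ there. Thus

$$|\varphi(0)-2\varphi(N)+\varphi(2N)|\ge|M_{ab}|A_{ab}N^2\ge2$$

if $K$ is large enough. The label is affine in $j$, so one of these three outputs has error at least $1/2$. Hence $\Lambda(t)\le2N$. ∎

It remains to ask when a layer with shared values gets below $\ell_0$. The next theorem needs no genericity and is proved in Appendix A.2.

**Theorem 3.** *Use shared values and a 2-rich training set, and let $M\ge0$ have no zero row.*

(a) *For every $Q(0)$ there is $R_0$ such that, for all $R\ge R_0$, the flow from $v(0)=(0,R,\dots,R)$ satisfies the conclusions of Theorem 2. So does the flow from every sufficiently nearby initialization.*

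(b) *Suppose $M$ has entries in $\{0,1\}$ and has two distinct nonconstant rows. Suppose also that the training strings of some length $N$ are 2-rich in $\mathbb R^d$ once the start coordinate is deleted. If the weights of all other strings are scaled down sufficiently, then $\lim\ell(t)>0$ on a nonempty open set of initializations.*

Part (a) allows uniform initial attention, so no sink needs to be present at the start. Both parts apply to the equality, less-than and threshold tasks when $d\ge\max(3,D+2)$. The trap in (b) comes from a shortcut: counting the unrelated symbols and subtracting from $N$.

## 6 Additional related work

Ustaomeroglu & Qu (2025) prove that linear attention with orthonormal embeddings reaches zero loss on realizable tasks from zero logits and positive values. Theorem 3(a) uses a similar initialization for the softmax layer. Counting against a start token goes back to Weiss et al. (2021). Behrens et al. (2024) give constructions and experiments for histograms, and Shaffy et al. (2026) study the weight sizes needed to represent counts. We claim no novelty for the construction in Section 3.2. Count-weighted formulas such as (2) also appear in Tian et al. (2023) and Ildiz et al. (2024).

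Attention sinks were identified by Xiao et al. (2024). Guo et al. (2024) analyze sinks and vanishing values in dormant heads. Ran-Milo (2026) proves that sinks are necessary for certain tasks with a default zero output, and Varre et al. (2026) show that gradient flow concentrates attention in a value–softmax model. In our setting the head is active at every position, and the sink serves to cancel the normalization. Softmax attention also becomes linear on very long Gaussian contexts, a fact used by Goel et al. (2026). Theorem 2 concerns a different limit, produced by training on a fixed finite dataset.

The comparison in Lemma 3.2 uses the formula for a difference of two rational functions that is familiar from rational approximation (Cheney, 1966). Excluding a bad limit by showing that some parameter would escape is a strategy of Chizat & Bach (2018), developed for attention by Petit et al. (2026). Those works rely on a continuum of neurons or heads to supply the escaping parameter. Here the system (7) supplies it within a single head.

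## 7 Conclusion

The reduction of attention to linear networks on histograms has a softmax counterpart. It gives a guarantee from every initialization for a head with one query. It also shows that a softmax layer trained to count converges to linear attention, although polynomially slowly. Sharing values across queries can introduce traps.

Several questions remain open. We do not know whether regularity can be dropped from Theorem 1, or how far the requirement that every string contain every symbol can be relaxed. Our rates are asymptotic, and we have not bounded the time needed to reach $\ell_0$. The proofs also use one-hot embeddings and a merged query–key matrix.

## References

Anonymous. Towards analyzing self-attention via linear neural networks. Manuscript under double-blind review, n.d.

F. Behrens, L. Biggio, and L. Zdeborová. Counting in small transformers: The delicate interplay between attention and feed-forward layers. arXiv:2407.11542, 2024.

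E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

G. Goel, M. Soltanolkotabi, and P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514, 2026.

T. Guo, D. Pai, Y. Bai, J. Jiao, M. I. Jordan, and S. Mei. Active-dormant attention heads: Mechanistically demystifying extreme-token phenomena in LLMs. arXiv preprint, 2024.

M. E. Ildiz, Y. Huang, Y. Li, A. S. Rawat, and S. Oymak. From self-attention to Markov models: Unveiling the dynamics of generative transformers. ICML, 2024.

R. Petit, C. Poon, and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

Y. Ran-Milo. Attention sinks are provably necessary in softmax transformers: Evidence from trigger-conditional tasks. arXiv:2603.11487, 2026.

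A. Shaffy, M. Dhakal, S. Shrestha, and K. W. Ross. Counting with attention and LayerNorm: Norm scaling and representation geometry. arXiv:2610.16653, 2026.

B. Song, B. Han, S. Zhang, J. Ding, and M. Hong. Unraveling the gradient descent dynamics of transformers. NeurIPS, 2024.

Y. Tian, Y. Wang, B. Chen, and S. Du. Scan and snap: Understanding training dynamics and token composition in 1-layer transformer. NeurIPS, 2023.

M. Ustaomeroglu and G. Qu. A theoretical study of (hyper) self-attention through the lens of interactions: Representation, training, generalization. ICML, 2025.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

G. Weiss, Y. Goldberg, and E. Yahav. Thinking like transformers. ICML, 2021.

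Y. Wu, F. Liu, G. Chrysos, and V. Cevher. On the convergence of encoder-only shallow transformers. NeurIPS, 2023.

G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis. Efficient streaming language models with attention sinks. ICLR, 2024.

C. Zhang, Q. Zhao, Q. Gu, and Y. Cao. Transformers trained via gradient descent can provably learn a class of teacher models. arXiv:2603.22801, 2026.

## A Appendix

### A.1 Additional lemmas

We use the following consequence of unique factorization of polynomials. If $u$ and $k$ are linearly independent, then

$$\langle\alpha,c\rangle\langle k,c\rangle-\langle\beta,c\rangle\langle u,c\rangle\equiv0\quad\Longleftrightarrow\quad(\alpha,\beta)\in\mathbb R\,(u,k).\tag{14}$$

**Lemma A.1.** *Suppose the training set is 2-rich and the labels are realized by $z^*$, where $u^*$ is not a multiple of $k^*$. Then $\|z-z^*\|\le C\sqrt{L(z)}$ for all $z\in\mathcal Z$.*

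*Proof.* Put

$$H_z(c)=\langle u,c\rangle\langle k^*,c\rangle-\langle u^*,c\rangle\langle k,c\rangle.$$

Then $H_z(c_s)=r_sZ_sZ_s^*=O(\sqrt{L(z)})$. By richness and (14), the linear map $z\mapsto(H_z(c_s))_s$ has kernel $\mathbb Rz^*$. It is therefore injective on the hyperplane $\sum_bk_b=0$, which contains $z-z^*$. ∎

*Proof of Lemma 3.3.* Let $p\in\mathbb R^n$ denote the labels in case (a) and the weights in case (b). In case (b), discard the points $z$ at which all residuals vanish; this set does not depend on $p$.

Partition the remaining points into finitely many semialgebraic pieces according to the sets

$$P=\{b:k_b>0\},\qquad J=\{b:(k_b,u_b)\ne(0,0)\},$$

and according to whether $u$ is a multiple of $k$.

For fixed $z$, the coordinates of $g$ and $h$ are affine functions of $p$. For $\alpha,\beta\in\mathbb R^I$,

$$\langle\alpha,g\rangle-\langle\beta,h\rangle=\sum_s\frac{w_sr_sF(c_s)}{Z_s^2},\qquad F(c)=\langle\alpha,c\rangle\langle k,c\rangle-\langle\beta,c\rangle\langle u,c\rangle .$$

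The linear part of this function of $p$ vanishes exactly when $F\equiv0$. In case (a), this follows from 2-richness. In case (b), vanishing means that the quartic $H_zF$ is zero at every $c_s$, so $H_zF\equiv0$. Since some residual is nonzero, $H_z\not\equiv0$, and hence $F\equiv0$.

There are two kinds of pieces.

- If $u$ is not a multiple of $k$, the piece has dimension at most $e=|J|+|P|-1$. By (14), the equations (6) have rank $e$ in $p$. Adding an equation $g_b=0$ with $b\notin J$ raises the rank to $e+1$.
- If $u$ is a multiple of $k$, then $J=P$ and the piece has dimension at most $e=|P|$. Taking $\beta=0$ shows that all the $g_b$ have independent linear parts. The two ranks are therefore at least $e$ and $e+1$.

We now use the fiber dimension formula (van den Dries, 1998, Chapter 4). For a projection of a semialgebraic set, the part lying over the set $T_j$ of points with $j$-dimensional fibers has dimension $\dim T_j+j$.

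Projecting to $z$ shows that the pairs $(z,p)$ satisfying (6) form a set of dimension at most $e+(n-e)=n$. Projecting to $p$ then shows that the $p$ with infinitely many such $z$ form a set of dimension at most $n-1$. Similarly, the pairs that also satisfy $g_b=0$ for some $b\notin J$ form a set of dimension at most $n-1$, and so does their projection to $p$. The finite union of these exceptional sets has measure zero. ∎

### A.2 Proof of Theorem 3

**Part (a).** It suffices to reach $\ell<\ell_0$, which is an open condition on the initialization. Put

$$\xi=v-v(0),\qquad U_{ab}=RA_{ab},\qquad x_a=\sum_{b\in[d]}U_{ab}.$$

In this proof, constants do not depend on $R$.

*The sink forms.* Consider the maximal initial time interval on which $\|\xi\|_\infty\le1$ and $x_a\le x_a(0)+R$ for all $a$. For a given row $a$ and training string, let $p_b$ be the total attention on symbol $b$. For large $R$ and $b\in[d]$,

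$$p_0\asymp1,\qquad p_b\asymp U_{ab}/R,\qquad R(1-p_0)\asymp x_a,\qquad |f_a-R(1-p_0)|\le1,\qquad v_b-f_a\asymp R.$$

Hence there is a constant $C_1$ such that, whenever $x_a\ge C_1$, both the residual and $f_a-v_0$ are positive and of order $x_a$. At such times,

$$-\dot Q_{ab}\asymp x_aU_{ab},\qquad \dot Q_{a0}\asymp x_a^2,\qquad -\dot x_a\asymp x_a^3.\tag{15}$$

For large $R$, we have $x_a(0)>C_1$. By (15), $x_a(t)\le x_a(0)$ and $x_a(t)\lesssim1+t^{-1/2}$. It follows that $\|\dot\xi\|\lesssim1+t^{-1/2}$. The interval therefore contains $[0,T]$ for some $T>0$ independent of $R$.

Until $x_a$ first reaches $C_1$, (15) gives

$$\frac d{dt}e^{-Q_{ab}}\asymp Rx_ae^{-Q_{a0}}.$$

The right-hand side does not depend on $b$. So the ratios $U_{ab}/U_{ab'}$ stay bounded, and $U_{ab}\gtrsim x_a\gtrsim1$. After that time, $x_a\le C_1$ and all logits in row $a$ have bounded speed on $[0,T]$. Thus at time $T$ the point $(\log U,\xi)$ lies in a compact set independent of $R$.

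*The limiting linear network.* With $\varepsilon=1/R$,

$$f_a(c)=\frac{\xi_0+\sum_bU_{ab}(1+\varepsilon\xi_b)c_b}{1+\varepsilon\sum_bU_{ab}c_b}.$$

The differential equation for $(\log U,\xi)$ is therefore smooth in $\varepsilon$ at $0$. At $\varepsilon=0$, the loss is a strictly convex quadratic in $(U,\xi_0)$, with minimum zero at $(M,0)$. Let $G$ be its gradient in $U$. The limiting flow can be written as $U_{ab}=e^{P_{ab}-P_{a0}}$, with

$$\dot P_{ab}=-U_{ab}G_{ab},\qquad \dot P_{a0}=\sum_bU_{ab}G_{ab},\qquad \dot\xi_0=-\partial_{\xi_0}\ell .$$

We claim that its loss tends to zero from every starting point. As in Step 1 of Theorem 1, $(U,\xi_0)$ is bounded, and its accumulation points satisfy $U_{ab}G_{ab}=0$ and $\partial_{\xi_0}\ell=0$. Each such point is the unique minimizer on a coordinate subspace. There are finitely many of them, so $(U,\xi_0)$ converges. Let $\bar G$ be the limit of $G$.

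We have $\frac d{dt}e^{-P_{ab}}=e^{-P_{a0}}G_{ab}$. If $\int e^{-P_{a0}}dt$ were finite, every $P_{ab}$ with $b\in[d]$ would be bounded below. Conservation of the row sum would then bound $P_{a0}$ above, making the integral infinite. So the integral diverges, and positivity of $e^{-P_{ab}}$ forces $\bar G_{ab}\ge0$. The limit thus satisfies the optimality conditions for the convex problem on $U\ge0$. Its loss is zero because $M\ge0$, which proves the claim.

Suppose now that the true flow fails to reach $\ell<\ell_0$ for a sequence $R\to\infty$. Along a subsequence, the states at time $T$ converge. The limiting flow from their limit reaches loss below $\ell_0/2$ in finite time. Continuous dependence on the initial state and on $\varepsilon$ gives a contradiction.

**Part (b).** Let $\ell_N$ be the part of the loss coming from strings of length $N$. Choose nonconstant rows $a,a'$ and a column $b$ with $M_{ab}=1$ and $M_{a'b}=0$.

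*A barrier.* On these strings, $c_0=\frac1N\sum_{j\in[d]}c_j$. Row $a$ is therefore a ratio network on $[d]$, with

$$(k_j,u_j)\ \propto\ \bigl(A_{aj}+1/N,\ A_{aj}v_j+v_0/N\bigr).$$

Its labels are realized by $k_j^*=1/d$ and $u_j^*=NM_{aj}/d$. By Lemma A.1, there is $\gamma>0$ such that $\ell_N<\gamma$ forces $u_b/k_b>N/2$ in row $a$ and $u_b/k_b<N/2$ in row $a'$. If $v_b=v_0$, however, both ratios equal $v_0$. Hence $\ell\ge\ell_N\ge\gamma$ on the hyperplane $v_b=v_0$.

*A point behind the barrier.* For all $i,j\in[d]$, take

$$v_0=N,\qquad v_j=-R,\qquad A_{ij}=(1-M_{ij})/R+R^{-2}.$$

As $R\to\infty$, the output of row $i$ tends to $N-\sum_j(1-M_{ij})c_j$, which is correct on strings of length $N$. Fix $R$ so that $\ell_N<\gamma/2$. If the other weights are small enough, then $\ell<\gamma$ at this point.

The open set $\{\ell<\gamma,\ v_b<v_0\}$ is thus nonempty, and the barrier makes it invariant under the flow. If the loss tended to zero on a trajectory in this set, Theorem 2 would give $v_b=W_{ab}/A_{ab}\to+\infty$ and $v_0\to0$. This contradicts $v_b<v_0$. ∎
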